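\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{fullpage}

\newcommand{\cc}{\mathcal{C}}
\newcommand{\dd}{\mathcal{D}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\PoF}{\mathrm{PoF}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Fair Resource Allocation for Arbitrary Demands: \\ The Mean-Weighted Allocation Works Whenever Fairness Is Cheap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how to divide a fixed supply among groups with random demands, in the model of Elzayn {\em et al.}~[FAT*'19] and Donahue and Kleinberg~[FAT*'20]. Mettanant and Fakcharoenphol proved that for demands with sharp lower tails, dividing in proportion to the means is nearly fair and nearly efficient, so that the Price of Fairness (PoF) is close to 1. We prove a converse that needs no assumption on the demands. If a family of distributions has PoF at most $\rho$ under $\alpha$-fairness, then the mean-weighted allocation is $(\alpha+\sqrt{2(\rho-1)})$-fair on that family, and its loss of utilization is at most the same fraction of the total mean demand. The constant 2 is optimal. A similar result holds for every fixed set of groups. We also give an exact formula for the PoF of every family, and show that the unfairness of the mean-weighted allocation determines it up to an absolute constant factor. For log-concave demands, the price of exact fairness is $1.1809\ldots$.
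\end{abstract}

\section{Introduction}

A scarce resource often has to be divided among groups before their needs are known. Elzayn {\em et al.}~\cite{Elzayn} modeled this with a random number of candidates in each group. They called an allocation fair if a candidate's chance of being served is about the same in every group, and studied how to learn such allocations. The Price of Fairness (PoF) is the factor by which this requirement reduces the expected number of people served.

Donahue and Kleinberg~\cite{DK} asked how the PoF depends on the demand distributions when these are known. For fractional allocations, they proved that it is at most $1/\alpha$ if the chances may differ by $\alpha$, and that it is unbounded if $\alpha=0$. They also proved that it equals 1 when the distributions are rescalings of one another, and that it is bounded for a fixed number of groups with power law demands. Mettanant and Fakcharoenphol~\cite{MF} found another case in which fairness is cheap. Given $R$ units and mean demands $\mu_i$, their {\em mean-weighted allocation} gives group $i$ the amount
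\[
R\cdot\frac{\mu_i}{\sum_j\mu_j}.
\]
They showed that it is nearly fair and nearly efficient when no demand is likely to fall much below its mean. These results give sufficient conditions. They do not say which demands make fairness cheap, or whether, for other such demands, a planner needs to know more than the means.

This paper answers both questions. Let $\ff$ be any family of demand distributions. Let $\kappa_0$ be the largest ratio between the chances of two groups under the mean-weighted allocation. We show that the worst-case price of exact fairness over $\ff$ satisfies
\[
\frac12\left(\kappa_0+\frac1{\kappa_0}\right)\ \leq\ \PoF_\ff(0)\ \leq\ \kappa_0,
\]
and that both bounds are best possible for every value of $\kappa_0$. For $\alpha>0$, a similar ratio determines the PoF within a factor of $1+\sqrt2$ (Theorem~\ref{thm:main}). The lower bound is the main point. It says that {\em if a planner who knows all the distributions can be nearly fair and nearly efficient at every level of supply, then so can a planner who knows only the means.} Along the way we obtain an exact formula for the PoF of every family and every $\alpha$ (Theorem~\ref{thm:exact}).

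The same principle holds for a single set of groups. Suppose that at every level of supply, $\alpha$-fairness costs at most a fraction $\eta$ of the total mean demand. Then the mean-weighted allocation loses at most a fraction $\alpha+2\sqrt\eta$, and it is $\alpha$-fair up to a root-mean-square error of $\sqrt{2\eta}$ (Theorem~\ref{thm:fixed}). These bounds do not depend on the number of groups or on their sizes. Our results also give converses to both earlier sufficient conditions. The condition of~\cite{DK} is necessary for the PoF to be 1 at every supply. The condition of~\cite{MF} is necessary for a PoF near 1 in any family with arbitrarily concentrated members, such as a Poisson family with unbounded means.

The closest earlier works are~\cite{DK} and~\cite{MF}. Our upper bounds build on the truncation of an optimal allocation in~\cite{DK} and on the use of the mean-weighted allocation in~\cite{MF}. Bertsimas, Farias, and Trichakis~\cite{BFT} and Cao, Ding, and Granot~\cite{CDG} bound the price of fairness for general convex utility sets, with bounds that deteriorate as the number of players grows. Bachmat and Livni Navon~\cite{BL} show that equal opportunity can be expensive in a prediction-based model when the risk scores of one group dominate those of another. Manshadi, Niazadeh, and Rodilitz~\cite{MNR} prove worst-case optimality of a proportional rule when demands arrive sequentially. We do not know of an earlier result that derives a guarantee for a simple rule only from the assumption that the PoF is small.

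Section~\ref{sect:def} gives the definitions and the earlier results, and Section~\ref{sect:examples} presents two extremal examples. Section~\ref{sect:family} treats arbitrary families, and Section~\ref{sect:fixed} treats a fixed set of groups. Section~\ref{sect:specific} applies the results to common distributions and extends the main theorem to several types of resource.

\section{Problem definitions and reviews of earlier results}
\label{sect:def}

We use the fractional model of~\cite{DK}. Group $i\in\{1,\ldots,K\}$ has a random demand $C_i\geq0$ with distribution $\cc_i$ and mean $\mu_i\in(0,\infty)$. Let $Z=\sum_i\mu_i$, and call $w_i=\mu_i/Z$ the {\em share} of group $i$. An allocation of a supply $R>0$ is a vector $\vv\geq0$ with $\sum_iv_i=R$. The {\em availability} for group $i$ is $\E[\min(C_i,v_i)]/\mu_i$, and the {\em utilization} is
\[
U(\vv):=\sum_i\E[\min(C_i,v_i)].
\]
An allocation is {\em $\alpha$-fair} if any two availabilities differ by at most $\alpha$. Throughout, $0\leq\alpha<1$ and $x_+=\max(x,0)$.

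Let $U^*(R)$ be the maximum utilization, and let $U^*_\alpha(R)$ be the maximum over $\alpha$-fair allocations. The PoF of the instance is $U^*(R)/U^*_\alpha(R)$. For a nonempty family $\ff$ of distributions, $\PoF_\ff(\alpha)$ is the supremum of this ratio over all $K$, all $\cc_1,\ldots,\cc_K\in\ff$ (repetitions allowed), and all $R>0$.

The two known sufficient conditions are as follows. Our proofs do not use them.

\begin{theorem}[Theorem 2 from~\cite{DK}]
\label{thm:DK}
If the demands have positive densities on $[0,\infty)$ and the variables $C_i/\mu_i$ are identically distributed, then the allocation of maximum utilization is $0$-fair.
\end{theorem}

\begin{theorem}[\cite{MF}]
\label{thm:MF}
If $\Pr[C_i\leq(1-\epsilon)\mu_i]\leq\delta$ for all $i$, then the mean-weighted allocation is $(\epsilon+\delta-\epsilon\delta)$-fair and has utilization at least $(1-\epsilon-\delta)U^*(R)$.
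\end{theorem}

For $C\sim\cc$ with mean $\mu$, we define the {\em availability curve} and the {\em cost curve} by
\[
q_\cc(t):=\E[\min(C/\mu,t)]\quad(t\geq0),
\qquad
c_\cc(y):=\inf\{t\geq0: q_\cc(t)\geq y\}\quad(0\leq y\leq1).
\]
We write $q_i$ and $c_i$ for the curves of $\cc_i$. The mean-weighted allocation gives group $i$ availability $q_i(R/Z)$, and giving this group availability $y$ takes $\mu_ic_i(y)$ units.

The curve $q_\cc$ is concave and nondecreasing, with limit 1, and $0<q_\cc(t)\leq\min(t,1)$ for $t>0$. The curve $c_\cc$ is convex, strictly increasing, finite on $[0,1)$, and continuous as a map into $[0,\infty]$, with $c_\cc(0)=0$. We have $c_\cc(q_\cc(t))\leq t$, with equality if $q_\cc(t)<1$. By $c'_\cc$ we always mean the left derivative,
\begin{equation}
\label{eq:deriv}
c'_\cc(u)=\frac{1}{\Pr[C/\mu\geq c_\cc(u)]}\geq1\qquad(0<u<1).
\end{equation}
Conversely, every continuous convex function on $[0,1]$ that vanishes at 0 and has slope at least 1 is the cost curve of a distribution, determined by~\eqref{eq:deriv}, whose mean we may choose freely.

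Call a vector $y\in[0,1]^K$ {\em affordable} if its cost $\sum_i\mu_ic_i(y_i)$ is at most $R$, and {\em $\alpha$-fair} if its coordinates differ by at most $\alpha$. The affordable vectors form a convex set that contains the availability vector of every allocation. As observed in~\cite{DK}, leftover supply causes no difficulty.

\begin{lemma}[Lemma 1 from~\cite{DK}]
\label{lemma:leftover}
If $y$ is affordable and $\alpha$-fair, then $U^*_\alpha(R)\geq\sum_i\mu_iy_i$.
\end{lemma}
\begin{proof}
The vector with coordinates $\max(y_i,x)$ is $\alpha$-fair for every $x$. Increase $x$ from 0 until its cost reaches $R$ or $x$ reaches 1. In the second case, distribute the rest arbitrarily.
\end{proof}

\section{Illustrative examples}
\label{sect:examples}

Fix $k>1$. In both examples below, the mean-weighted allocation can favor one group over another by a factor of $k$, and by no more. The prices of fairness are quite different.

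\paragraph{Linear costs.}
Take a constant demand, and the demand from~\cite{MF} that equals $k$ with probability $1/k$ and 0 otherwise. Their cost curves are $y$ and $ky$. If groups of the second kind have total share $w<1$, then
\[
U^*_0(R)=\min\left(Z,\frac{R}{1+w(k-1)}\right).
\]
Also $U^*(R)\leq\min(Z,R)$, with equality for small $R$. So the largest PoF over all $R$ is $1+w(k-1)$, which tends to $k$ as $w\to1$.

Note that at $R=Z(1+w(k-1))$ everyone can be served, so fairness is free, but the mean-weighted allocation is unfair. A converse to Theorem~\ref{thm:MF} must therefore look at more than one level of supply.

\paragraph{Quadratic costs.}
For $L>0$, take the two cost curves
\[
c_1(y)=y+Ly^2,\qquad c_2(y)=y+L\ell^2y^2,\qquad\text{where }\ \ell^2=k^2\cdot\frac{L+1-1/k}{L}.
\]
We have $c_2(y/k)\leq c_1(y)\leq c_2(y)$, and the first inequality is an equality at $y=1$. Hence $q_2\leq q_1\leq kq_2$, and at $t=1+L$ the availabilities are $1$ and $1/k$.

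\begin{lemma}
\label{lemma:quadratic}
Every instance made of these two cost curves has $U^*(R)\leq\frac12(\ell+1/\ell)\,U^*_0(R)$.
\end{lemma}
\begin{proof}
Let $\rho=\frac12(\ell+1/\ell)$. Let $\lambda_i\in\{L,L\ell^2\}$ be the quadratic coefficient of group $i$, and let $w$ be the total share of the first kind. As in the Kantorovich inequality,
\[
\Big(\sum_iw_i\lambda_i\Big)\Big(\sum_i\frac{w_i}{\lambda_i}\Big)=1+w(1-w)(\ell-1/\ell)^2\leq\rho^2.
\]
Let $y$ be affordable and let $m=\sum_iw_iy_i$. By Cauchy--Schwarz,
\[
\sum_iw_i(y_i+\lambda_iy_i^2)\geq m+\frac{m^2}{\sum_iw_i/\lambda_i}\geq\sum_iw_i\left(\frac m\rho+\lambda_i\frac{m^2}{\rho^2}\right).
\]
So the constant vector $m/\rho$ is affordable, and Lemma~\ref{lemma:leftover} applies.
\end{proof}

As $L\to\infty$, this bound tends to $\frac12(k+1/k)=1+(k-1)^2/(2k)$. Thus the loss due to fairness can be quadratically smaller than the unfairness of the mean-weighted allocation. We will see that no family has a larger discrepancy.

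\section{Arbitrary families and fairness analysis}
\label{sect:family}

Fix a family $\ff$. We measure the unfairness of the mean-weighted allocation on $\ff$ by
\[
\Delta:=\sup\big(q_\cc(t)-q_\dd(t)\big),
\qquad
\kappa_\alpha:=\max\left\{1,\ \sup\frac{q_\cc(t)-\alpha/2}{q_\dd(t)+\alpha/2}\right\},
\]
where both suprema are over $\cc,\dd\in\ff$ and $t>0$. The mean-weighted allocation is always $\Delta$-fair. It is always $\alpha$-fair exactly when $\kappa_\alpha=1$.

\subsection{An exact formula}

A {\em transfer} consists of distributions $\cc,\dd\in\ff$ and numbers $x,y,z$ with $0\leq y<x$, $x+\alpha<z\leq1$, and $c_\cc(z)<\infty$. It describes a move from the $\alpha$-fair availabilities $(x+\alpha,x)$ to the unfair ones $(z,y)$. Per unit of mean demand, the first kind of group needs $A$ more units and the second kind releases $B$ units, where
\[
A=c_\cc(z)-c_\cc(x+\alpha)>0,\qquad B=c_\dd(x)-c_\dd(y)>0.
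\]
These amounts balance when the two kinds have sizes in the ratio $B:A$. We therefore define the {\em gain} of the transfer to be
\begin{equation}
\label{eq:gain}
\frac{zB+yA}{(x+\alpha)B+xA}.
\end{equation}
Since $z/(x+\alpha)>1>y/x$, this expression increases with $B/A$ when $x,y,z$ are fixed. Let $\Gamma$ be the supremum of 1 and the gains of all transfers.

\begin{lemma}
\label{lemma:gain-lower}
$\PoF_\ff(\alpha)\geq\Gamma$.
\end{lemma}
\begin{proof}
Take a transfer with gain greater than 1. Form an instance from copies of $\cc$ with total mean $W_1$ and copies of $\dd$ with total mean $W_2$. By choosing the numbers of copies, we can make $W_1/W_2$ approach $B/A$ from below. In particular, we may assume that
\[
W_1z+W_2y>V:=W_1(x+\alpha)+W_2x.
\]
Let $R=W_1c_\cc(x+\alpha)+W_2c_\dd(x)$. We write a vector that is constant on each kind as a pair. The pair $(z,y)$ is affordable, because $W_1A\leq W_2B$.

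Suppose that some $\alpha$-fair allocation has utilization greater than $V$. Averaging its availabilities within each kind gives an affordable pair $(z',y')$ with $z'-y'\leq\alpha$ and the same utilization. Since $z-y>\alpha$, some convex combination of $(z,y)$ and $(z',y')$ has the form $(x'+\alpha,x')$. It is affordable, and its utilization exceeds $V$, so $x'>x$. This contradicts the choice of $R$, as the cost curves are strictly increasing.

Thus the PoF of this instance is at least $(W_1z+W_2y)/V$, which tends to the gain.
\end{proof}

\begin{lemma}
\label{lemma:gain-upper}
$\PoF_\ff(\alpha)\leq\Gamma$.
\end{lemma}
\begin{proof}
Let $y$ be the availability vector of an allocation of maximum utilization. We may assume that it is not $\alpha$-fair. For $x\in[\min_iy_i,\ \max_iy_i-\alpha]$, let $y^x$ be obtained by moving each $y_i$ to the nearest point of $[x,x+\alpha]$. The cost of $y^x$ is continuous in $x$. It is smaller than the cost of $y$ at the left endpoint and larger at the right endpoint. Fix an $x$ at which the two costs are equal.

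Let $T=\{i:y_i>x+\alpha\}$ and $S=\{j:y_j<x\}$. For $i\in T$ and $j\in S$, put $A_i=c_i(y_i)-c_i(x+\alpha)$ and $B_j=c_j(x)-c_j(y_j)$. Equality of the costs means that
\[
M:=\sum_{i\in T}\mu_iA_i=\sum_{j\in S}\mu_jB_j>0.
\]
Each pair $(i,j)\in T\times S$ defines a transfer, so $y_iB_j+y_jA_i\leq\Gamma\big((x+\alpha)B_j+xA_i\big)$. Multiplying by $\mu_i\mu_j/M$ and summing over all pairs gives
\[
\sum_{i\in T\cup S}\mu_iy_i\leq\Gamma\sum_{i\in T\cup S}\mu_iy^x_i.
\]
The other coordinates of $y$ and $y^x$ agree, and $\Gamma\geq1$. Since $y^x$ is affordable and $\alpha$-fair, Lemma~\ref{lemma:leftover} completes the proof.
\end{proof}

The two lemmas reduce the worst case over any number of groups to two distributions and three numbers.

\begin{theorem}
\label{thm:exact}
For every family $\ff$ and every $\alpha\in[0,1)$, $\PoF_\ff(\alpha)$ equals the supremum of $1$ and the gains~\eqref{eq:gain} of all transfers.
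\end{theorem}

\subsection{Fairness}

The next lemma is the key step. If the mean-weighted allocation is unfair at one supply, we build a chain of transfers along a geometric sequence of availabilities. Their costs telescope, so one of them releases at least as much as it needs.

\begin{lemma}
\label{lemma:chain}
$\PoF_\ff(\alpha)\geq\frac12(\kappa_\alpha+1/\kappa_\alpha)$.
\end{lemma}
\begin{proof}
Fix $\cc,\dd\in\ff$ and $t>0$ such that
\[
k:=\frac{q_\cc(t)-\alpha/2}{q_\dd(t)+\alpha/2}>1.
\]
It suffices to find a transfer with gain at least $\frac12(k+1/k)$. For $n\geq-1$, let
\[
x_n=\big(q_\dd(t)+\alpha/2\big)k^{-n}-\alpha/2.
\]
This sequence is strictly decreasing, with $x_{-1}+\alpha=q_\cc(t)$ and $x_0=q_\dd(t)\in(0,1)$. It satisfies
\begin{equation}
\label{eq:recurrence}
x_{n-1}+x_{n+1}+\alpha=\tfrac12(k+1/k)\,(2x_n+\alpha).
\end{equation}
For each $n\geq0$ with $x_n>0$, consider the transfer with $z=x_{n-1}+\alpha$, $x=x_n$, and $y=(x_{n+1})_+$. It has
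\[
A_n=c_\cc(x_{n-1}+\alpha)-c_\cc(x_n+\alpha),\qquad B_n=c_\dd(x_n)-c_\dd\big((x_{n+1})_+\big).
\]
We sum over these $n$. Since $(x_n)_+$ tends to 0,
\[
\sum_nA_n\leq c_\cc(q_\cc(t))\leq t=c_\dd(q_\dd(t))=\sum_nB_n.
\]
Hence $B_n\geq A_n$ for some $n$. The gain increases with $B/A$, so the gain of this transfer is at least $(z+y)/(2x+\alpha)$. By~\eqref{eq:recurrence}, this is at least $\frac12(k+1/k)$.
\end{proof}

\subsection{Utilization}

We now show that if the mean-weighted allocation is nearly fair at every supply, then it is nearly efficient, and fairness is cheap.

\begin{lemma}
\label{lemma:util}
Consider any instance from $\ff$, and let $\vv$ be its mean-weighted allocation. Both $U(\vv)$ and $U_0^*(R)$ are at least
\[
\max\big\{U^*(R)/\kappa_0,\ \ U^*(R)-\Delta Z\big\}.
\]
Moreover, $U^*_\alpha(R)\geq U^*(R)/(\kappa_\alpha+1)$.
\end{lemma}
\begin{proof}
Let $t=R/Z$ and $g=\min_iq_i$. The constant vector $g(t)$ is affordable, and $\vv$ gives every group availability at least $g(t)$. So both $U(\vv)$ and $U_0^*(R)$ are at least $Zg(t)$.

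Let an allocation of maximum utilization give $\mu_is_i$ units to group $i$, and let $y_i=q_i(s_i)$. The function $g$ is concave and $\sum_iw_is_i=t$, so
\begin{equation}
\label{eq:jensen}
\sum_iw_ig(s_i)\leq g(t).
\end{equation}
The first claim follows, because $y_i\leq\kappa_0g(s_i)$ and $y_i\leq g(s_i)+\Delta$.

For the second claim, write $\kappa=\kappa_\alpha$, which we may assume is finite. By its definition, $y_i\leq\kappa g(s_i)+(\kappa+1)\alpha/2$. Let $y_i'=\min(y_i,(\kappa+1)\alpha)$, so that $y_i\leq\kappa g(s_i)+y_i'$. The vector
\[
z_i=\frac{\kappa g(t)+y_i'}{\kappa+1}
\]
is $\alpha$-fair, and it is a convex combination of two affordable vectors. By~\eqref{eq:jensen}, $\sum_iw_iz_i\geq\sum_iw_iy_i/(\kappa+1)$.
\end{proof}

This lemma covers both earlier sufficient conditions. Under the assumption of Theorem~\ref{thm:DK}, $\kappa_0=1$. Under that of Theorem~\ref{thm:MF}, every availability curve lies between $(1-\epsilon)(1-\delta)\min(t,1)$ and $\min(t,1)$, so $1/\kappa_0\geq(1-\epsilon)(1-\delta)$ and $\Delta\leq\epsilon+\delta-\epsilon\delta$.

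\subsection{The bounds on PoF}

We can now state our main theorem.

\begin{theorem}
\label{thm:main}
Let $\ff$ be any family of demand distributions, and let $0\leq\alpha<1$.
\begin{enumerate}
\item[(a)] We have
\[
\frac12\left(\kappa_\alpha+\frac1{\kappa_\alpha}\right)\ \leq\ \PoF_\ff(\alpha)\ \leq\ \min\{\kappa_0,\ \kappa_\alpha+1\}.
\]
\item[(b)] Suppose that $\PoF_\ff(\alpha)\leq\rho<\infty$. Let $\theta=\rho-\sqrt{\rho^2-1}$, which satisfies $1-\theta\leq\sqrt{2(\rho-1)}$. On every instance from $\ff$, the mean-weighted allocation is $(\alpha+1-\theta)$-fair and has utilization at least $U^*(R)-(\alpha+1-\theta)Z$. If $\alpha=0$, its utilization is at least $\theta\,U^*(R)$.
\end{enumerate}
For $\alpha=0$, both bounds in (a) are best possible for every value of $\kappa_0$, and the fairness bound in (b) is best possible for every $\rho$.
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas~\ref{lemma:chain} and~\ref{lemma:util}.

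For (b), the lower bound in (a) gives $\kappa_\alpha\leq1/\theta$. Hence $q_\dd(t)+\alpha/2\geq\theta(q_\cc(t)-\alpha/2)$ for all $\cc,\dd,t$, and so
\[
q_\cc(t)-q_\dd(t)-\alpha\leq(1-\theta)(q_\cc(t)-\alpha/2)\leq1-\theta.
\]
Thus $\Delta\leq\alpha+1-\theta$, and Lemma~\ref{lemma:util} gives the utilization bounds. Since $\theta+1/\theta=2\rho$, we have $(1-\theta)^2=2\theta(\rho-1)\leq2(\rho-1)$.

Both examples of Section~\ref{sect:examples} have $\kappa_0=k$. The linear one has $\PoF_\ff(0)=k$. The quadratic one has $\Delta=1-1/k$, and its PoF tends to $\frac12(k+1/k)$ as $L\to\infty$, by Lemma~\ref{lemma:quadratic} and part (a). This proves the sharpness of (a). Letting $k$ increase to $1/\theta$ proves that of (b) for $\rho>1$. For $\rho=1$ the bound is 0.
\end{proof}

The two sides of (a) differ by a factor of at most 2 when $\alpha=0$. For every $\alpha$, they differ by a factor of at most $\max_{\kappa\geq1}2\kappa(\kappa+1)/(\kappa^2+1)=1+\sqrt2$.

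\section{Analysis for a fixed set of groups}
\label{sect:fixed}

The lower bound above chooses the sizes of the groups. A planner, however, faces one given set of groups, and only the supply varies. In this section we fix arbitrary distributions $\cc_1,\ldots,\cc_K$ and let
\[
\eta:=\sup_{R>0}\frac{U^*(R)-U_\alpha^*(R)}{Z}.
\]
If the PoF is at most $\rho$ at every supply, then $\eta\leq1-1/\rho$. We shall construct one curve $q_0$ such that, on average, the availability curves stay within $O(\sqrt\eta)$ of the band between $q_0$ and $q_0+\alpha$.

\subsection{A common availability curve}

Put $c_i'(u)=\infty$ for $u\geq1$. For $\sigma>0$, let $y_i(\sigma)$ be the length of the interval $\{u\in(0,1):c_i'(u)\leq\sigma\}$. This is the availability that group $i$ reaches if we serve it while its marginal cost is at most $\sigma$. It is nondecreasing in $\sigma$. For $\tau>0$ and $b\in[0,1]$, define
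\begin{align*}
H_i^+(\tau,b)&:=\int_{b+\alpha}^\infty(\tau-c_i'(u))_+\,du=\int_0^\tau(y_i(\sigma)-b-\alpha)_+\,d\sigma,\\
H_i^-(\tau,b)&:=\int_0^b(c_i'(u)-\tau)_+\,du=\int_\tau^\infty(b-y_i(\sigma))_+\,d\sigma.
\end{align*}
The two forms agree by Tonelli's theorem. Their sum measures the loss from confining group $i$ to $[b,b+\alpha]$ when a unit of utilization is worth $\tau$ units of supply. Let
\[
H(\tau,b):=\sum_iw_i\big(H_i^+(\tau,b)+H_i^-(\tau,b)\big).
\]

\begin{lemma}
\label{lemma:price}
There is a nondecreasing function $\tau:(0,1-\alpha)\to[1,\infty)$ such that $H(\tau(b),b)\leq\eta\,\tau(b)$ for every $b$.
\end{lemma}
\begin{proof}
We first show that for every number $\tau>0$, some $b\in[0,1]$ has $H(\tau,b)\leq\eta\tau$. Let $y_i=y_i(\tau)$ and $R=\sum_i\mu_ic_i(y_i)$, which is finite because $c_i(y_i)\leq\tau$. By the definition of $\eta$, there is an $\alpha$-fair vector $z$ of cost at most $R$ with $\sum_iw_i(y_i-z_i)\leq\eta$. (If $R=0$, take $z=0$.) Let $b=\min_iz_i$, so that $b\leq z_i\leq b+\alpha$. Since $c_i'\leq\tau$ below $y_i$ and $c_i'>\tau$ above $y_i$,
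\[
\begin{split}
\tau(y_i-z_i)+c_i(z_i)-c_i(y_i)
&=\int_{z_i}^1(\tau-c_i'(u))_+\,du+\int_0^{z_i}(c_i'(u)-\tau)_+\,du\\
&\geq H_i^+(\tau,b)+H_i^-(\tau,b).
\end{split}
\]
Summing with weights $w_i$ gives $H(\tau,b)\leq\eta\tau$.

It remains to choose $\tau(b)$ so that $b$ minimizes $H(\tau(b),\cdot)$. For $b\in(0,1)$ and $b'\in[0,1]$,
\[
H(\tau,b')-H(\tau,b)=\int_b^{b'}\phi(\tau,u)\,du,
\qquad
\phi(\tau,u):=\sum_iw_i\big[(c_i'(u)-\tau)_+-(\tau-c_i'(u+\alpha))_+\big].
\]
The function $\phi$ is nondecreasing in $u$, and it is continuous and nonincreasing in $\tau$. For $b\in(0,1-\alpha)$, the value $\phi(\tau,b)$ is positive when $\tau<1$ and negative when $\tau$ is large. Let $\tau(b)$ be its smallest zero, which is nondecreasing in $b$. Then $\phi(\tau(b),u)$ is nonpositive for $u<b$ and nonnegative for $u>b$. So $b$ minimizes $H(\tau(b),\cdot)$ over $[0,1]$.
\end{proof}

We treat $\tau$ as the marginal cost of a fictitious group 0. For $0\leq b\leq1-\alpha$, $t\geq0$, and $\sigma>0$, let
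\[
c_0(b)=\int_0^b\tau(u)\,du,\qquad q_0(t)=\sup\{b\in[0,1-\alpha]:c_0(b)\leq t\},
\]
and let $y_0(\sigma)$ be the length of $\{b\in(0,1-\alpha):\tau(b)\leq\sigma\}$. Since $c_0$ is convex and increasing, $q_0$ is concave and nondecreasing.

\begin{lemma}
\label{lemma:band}
There are numbers $d_i^+,d_i^-\geq0$ such that $\sum_iw_i\big((d_i^+)^2+(d_i^-)^2\big)\leq2\eta$ and
\[
q_0(t)-d_i^-\ \leq\ q_i(t)\ \leq\ q_0(t)+\alpha+d_i^+\qquad\text{for all $i$ and all $t>0$.}
\]
\end{lemma}
\begin{proof}
Let $r_i^\pm(b)=H_i^\pm(\tau(b),b)/\tau(b)$, and define $d_i^\pm\geq0$ by
\[
(d_i^\pm)^2=2\int_0^{1-\alpha}r_i^\pm(b)\,db.
\]
The bound on the weighted sum follows from Lemma~\ref{lemma:price}.

Fix $T>0$. We claim that for every $b\in(0,1-\alpha)$,
\begin{align}
r_i^+(b)&\geq\frac1T\int_0^T\mathbf{1}[\sigma<\tau(b)]\,(y_i(\sigma)-b-\alpha)_+\,d\sigma,\label{eq:rplus}\\
r_i^-(b)&\geq\frac1T\int_0^T\mathbf{1}[\sigma\geq\tau(b)]\,(b-y_i(\sigma))_+\,d\sigma.\label{eq:rminus}
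\end{align}
If $\tau(b)\leq T$, both follow from $1/\tau(b)\geq1/T$. If $\tau(b)>T$, the right side of~\eqref{eq:rminus} is zero. In this case~\eqref{eq:rplus} holds because the average of a nondecreasing function over $[0,\tau(b)]$ is at least its average over $[0,T]$.

Now integrate over $b\in(0,1-\alpha)$. Up to endpoints, the condition $\sigma<\tau(b)$ means $b>y_0(\sigma)$. Since $0\leq y_i(\sigma)\leq1$,
\begin{align*}
\int_{y_0(\sigma)}^{1-\alpha}(y_i(\sigma)-b-\alpha)_+\,db&=\tfrac12\big(y_i(\sigma)-y_0(\sigma)-\alpha\big)_+^2,\\
\int_0^{y_0(\sigma)}(b-y_i(\sigma))_+\,db&=\tfrac12\big(y_0(\sigma)-y_i(\sigma)\big)_+^2.
\end{align*}
Therefore
\[
(d_i^+)^2\geq\frac1T\int_0^T\big(y_i(\sigma)-y_0(\sigma)-\alpha\big)_+^2\,d\sigma,
\qquad
(d_i^-)^2\geq\frac1T\int_0^T\big(y_0(\sigma)-y_i(\sigma)\big)_+^2\,d\sigma.
\]
For $j=0,\ldots,K$, let $\psi_j(T)=\frac1T\int_0^Ty_j(\sigma)\,d\sigma$. By Cauchy--Schwarz,
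\begin{equation}
\label{eq:psi}
\psi_0(T)-d_i^-\leq\psi_i(T)\leq\psi_0(T)+\alpha+d_i^+\qquad\text{for every }T>0.
\end{equation}

Finally, we pass from $\psi_j$ to $q_j$ by conjugate duality. With $u$ and $y$ ranging over the domain of $c_j$,
\[
\psi_j(T)=\int\big(1-c_j'(u)/T\big)_+\,du=\sup_y\big(y-c_j(y)/T\big)=\sup_{s\geq0}\big(q_j(s)-s/T\big).
\]
It follows that $q_j(t)=\inf_{T>0}(\psi_j(T)+t/T)$ for $t>0$. Indeed, the inequality $\leq$ is immediate. For the reverse, take a supergradient $p\geq0$ of $q_j$ at $t$, and use $T=1/p$, or let $T\to\infty$ if $p=0$. Adding $t/T$ to~\eqref{eq:psi} and taking the infimum over $T$ proves the lemma.
\end{proof}

For $i\geq1$ and $0<p\leq1$, the number $\psi_i(1/p)$ is the value at $1-p$ of the Lorenz curve of $\cc_i$. This is the duality described by Ogryczak and Ruszczy\'nski~\cite{OR}. So~\eqref{eq:psi} says that cheap fairness forces the demands to have nearly the same Lorenz curve.

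\subsection{Fairness and utilization}

\begin{theorem}
\label{thm:fixed}
Let $\cc_1,\ldots,\cc_K$ be arbitrary, and suppose that $U^*(R)-U_\alpha^*(R)\leq\eta Z$ for all $R>0$. Then for every $R>0$, the mean-weighted allocation $\vv$ has the following properties.
\begin{enumerate}
\item[(a)] There is an interval $I$ of length $\alpha$ such that its availabilities $a_i$ satisfy $\sum_iw_i\,\mathrm{dist}(a_i,I)^2\leq2\eta$.
\item[(b)] It is $\big(\alpha+2\sqrt{\eta/\min_iw_i}\big)$-fair. For every $\epsilon>0$, it is $(\alpha+2\epsilon)$-fair outside a set of groups of total share at most $2\eta/\epsilon^2$, and this set does not depend on $R$.
\item[(c)] $U(\vv)\geq U^*(R)-(\alpha+2\sqrt\eta)Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $t=R/Z$, so that $a_i=q_i(t)$, and apply Lemma~\ref{lemma:band}. For (a), take $I=[q_0(t),q_0(t)+\alpha]$.

For (b), we have $a_i-a_j\leq\alpha+d_i^++d_j^-$ and $(d_i^++d_j^-)^2\leq2(d_i^+)^2+2(d_j^-)^2\leq4\eta/\min_lw_l$. The exceptional set consists of the groups with $\max(d_i^+,d_i^-)>\epsilon$, and Markov's inequality bounds its share.

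For (c), let an allocation of maximum utilization give $\mu_is_i$ units to group $i$. By the concavity of $q_0$,
\[
\frac{U^*(R)}Z\leq\sum_iw_i\big(q_0(s_i)+\alpha+d_i^+\big)\leq q_0(t)+\alpha+\sum_iw_id_i^+,
\qquad
\frac{U(\vv)}Z\geq q_0(t)-\sum_iw_id_i^-.
\]
By Cauchy--Schwarz, $\sum_iw_i(d_i^++d_i^-)\leq2\sqrt\eta$.
\end{proof}

In the other direction, if the mean-weighted allocation is $\Delta$-fair at every supply, then exact fairness costs at most $\Delta Z$ by Lemma~\ref{lemma:util}. Since $q_i$ determines the distribution of $C_i/\mu_i$, the case $\alpha=\eta=0$ gives a converse to Theorem~\ref{thm:DK}.

\begin{corollary}
We have $U^*_0(R)=U^*(R)$ for every $R$ if and only if the variables $C_i/\mu_i$ are identically distributed.
\end{corollary}

The dependence on $\eta$ in (a) and (c) is optimal up to constants, already for $\alpha=0$. In the linear example, $\eta\leq1-w$, while at $R=Z$ the left side of (a) is at least $w(1-w)(1-1/k)^2$. So the best constant in (a) lies between 1 and 2. We have not determined it. For (c), take the quadratic example with two groups of mean 1 and $R=c_1(1)+c_2(1)$, so that $U^*(R)=Z$. As $L\to\infty$, we have $\eta\leq(k-1)^2/(2k)+o(1)$, while
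\[
\frac{U^*(R)-U(\vv)}{Z}\longrightarrow\frac12\left(1-\sqrt{\frac{1+k^{-2}}2}\right).
\]
The limit is asymptotic to $(k-1)/4$ as $k\to1$, so the square root is needed.

\subsection{When the PoF is large}

Theorem~\ref{thm:fixed} is informative when $\eta$ is small. For exact fairness, the following version applies whenever the PoF is bounded.

\begin{theorem}
Let $\cc_1,\ldots,\cc_K$ be arbitrary, and suppose that $U^*(R)\leq\rho\,U_0^*(R)$ for all $R>0$. Then for every $R>0$, the mean-weighted allocation $\vv$ and its availabilities $a_i$ satisfy
\[
\Big(\sum_iw_ia_i\Big)\Big(\sum_i\frac{w_i}{a_i}\Big)\leq\rho
\qquad\text{and}\qquad
U(\vv)\geq\frac34\,U_0^*(R)\geq\frac{3}{4\rho}\,U^*(R).
\]
The first inequality is best possible for every $\rho$.
\end{theorem}
\begin{proof}
Let $t=R/Z$ and $b=\frac1\rho\sum_iw_ia_i$. For $s\in(0,1]$, apply the assumption to the supply $\sum_i\mu_ic_i(sa_i)$. The constant vector $sb$ is then affordable, so $\sum_iw_ic_i(sb)\leq\sum_iw_ic_i(sa_i)\leq st$. Integrating against $ds/s$ gives
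\[
0\leq\sum_iw_i\int_b^{a_i}\frac{c_i(u)}u\,du.
\]
The ratio $c_i(u)/u$ is nondecreasing. It is at most $t/a_i$ for $u\leq a_i$. If $a_i<b$, then $a_i<1$ and $c_i(a_i)=t$, so the ratio is at least $t/a_i$ on $[a_i,b]$. In both cases the signed integral is at most $t(a_i-b)/a_i$. Hence $b\sum_iw_i/a_i\leq1$, as claimed. Equality is approached by the linear example with $w(k-1)=\rho-1$, $R=Z$, and $k\to\infty$.

Now let $x=U_0^*(R)/Z$, so that $\sum_iw_ic_i(x)\leq t$. We use concavity and the inequality $\min(1,1/s)\geq1-s/4$, a standard step in efficiency bounds of this kind (compare~\cite{JT}). They give
\[
a_i\geq x\min\left(1,\frac{t}{c_i(x)}\right)\geq x\left(1-\frac{c_i(x)}{4t}\right).
\]
Summing with weights $w_i$ gives $U(\vv)\geq\frac34xZ$.
\end{proof}

\section{Results for specific distributions}
\label{sect:specific}

\subsection{Families with concentrated members}

Say that $\ff$ {\em has concentrated members} if it contains a sequence of distributions along which $C/\mu\to1$ in probability. This holds if $\ff$ contains a constant demand, or binomial or Poisson demands with unbounded means. Along such a sequence, $q_\cc(t)\to\min(t,1)$, and so $c_\cc(y)\to y$ for all $y<1$. By taking limits, we may then use $z=1$ and $A=1-x-\alpha$ in Theorem~\ref{thm:exact}. For these families, the assumption of Theorem~\ref{thm:MF} is necessary.

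\begin{corollary}
If $\ff$ has concentrated members and $\PoF_\ff(\alpha)\leq\rho$, then every demand $C$ with distribution in $\ff$ satisfies
\[
\Pr\big[C\leq(1-\epsilon)\E[C]\big]\leq\frac{4(\rho-1)}{\epsilon-\alpha}\qquad\text{for all }\epsilon\in(\alpha,1).
\]
\end{corollary}
\begin{proof}
Let $\dd$ be the distribution of $C$, let $\delta<1$ be the probability on the left, and let $h=(\epsilon-\alpha)/2$. Take $y=1-\epsilon$, $x=y+h$, and $z=1$, so that $A=1-x-\alpha=h$. For $u>y$ we have $c_\dd(u)\geq u>1-\epsilon$, so $c_\dd'(u)\geq1/(1-\delta)$ by~\eqref{eq:deriv}. Hence $B\geq h/(1-\delta)$, and
\[
\rho\geq\frac{1+(1-\delta)y}{1-h+(1-\delta)(y+h)}\geq1+\frac{\delta h}2.
\qedhere
\]
\end{proof}

\subsection{Log-concave distributions}

The exponential distribution is noted in~\cite{MF} as a case that their method does not reach, and Theorem~\ref{thm:DK} handles it only when all groups are exponential. We can now treat any combination of exponential, uniform, truncated normal, and other log-concave demands.

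A distribution with mean $\mu$ is {\em new better than used in expectation} (NBUE) if $\E[(C-v)_+]\leq\mu\Pr[C>v]$ for all $v\geq0$. A log-concave density on $[0,\infty)$ has a nondecreasing hazard rate, and every density with a nondecreasing hazard rate is NBUE~\cite{BP}.

\begin{theorem}
If $\ff$ is the family of log-concave densities on $[0,\infty)$, the family of NBUE distributions, or any family between them, then
\[
\PoF_\ff(0)=\max_{0<x<1}\frac{1-(1-x)^2e^x}{x}=1.1809\ldots.
\]
\end{theorem}
\begin{proof}
The NBUE property says that $1-q_\cc(t)\leq\Pr[C/\mu>t]$. By~\eqref{eq:deriv}, $1\leq c_\cc'(u)\leq1/(1-u)$. So every transfer has
\[
A\geq z-x,\qquad B\leq\ln\frac{1-y}{1-x}.
\]
The second bound is attained by the exponential distribution, and the first is approached by uniform distributions on short intervals around 1. We may therefore assume equality in both. The gain is then
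\[
1+\frac{A\,(B-(x-y))}{x(A+B)}.
\]
Since $B\geq x-y$, this is nondecreasing in $A$, so we take $z=1$ and $A=1-x$. Then $y=1-Ae^B$, and the gain equals
\[
\frac1x\left(1-\frac{A^2e^B}{A+B}\right).
\]
The ratio $e^B/(A+B)$ is smallest at $B=1-A=x$. This choice is allowed, because $y=1-(1-x)e^x$ lies in $[0,x)$. Theorem~\ref{thm:exact} gives the formula. The maximum is attained near $x=0.585$.
\end{proof}

The same derivative bounds give $1-e^{-t}\leq q_\cc(t)\leq\min(t,1)$. So on these families the mean-weighted allocation is $(1/e)$-fair, and by Lemma~\ref{lemma:util} its utilization is at least $(1-1/e)U^*(R)$.

\subsection{Power law distributions}

The bound of~\cite{DK} for power laws is for a fixed number of groups. We determine what happens when the number is arbitrary. For $\beta>0$, let $\ff_\beta$ consist of the distributions with $\Pr[C>v]=(1+v)^{-1-\gamma}$ for some $\gamma\geq\beta$.

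\begin{corollary}
$\PoF_{\ff_\beta}(0)$ is finite for every $\beta>0$, and it equals $\dfrac{1+o(1)}{\beta\ln(1/\beta)}$ as $\beta\to0$.
\end{corollary}
\begin{proof}
The availability curve is $q_\gamma(t)=1-(1+t/\gamma)^{-\gamma}$, which increases with $\gamma$. For each fixed $t>0$, we have $q_\beta(t)\sim\beta\ln(1/\beta)$ as $\beta\to0$. By concavity, $q_\gamma(t)\geq q_\beta(1)\min(t,1)$ for $\gamma\geq\beta$. So the PoF is at most $\kappa_0\leq1/q_\beta(1)$.

For the lower bound, fix $s>0$. Let $\cc$ have $\gamma=1$ and let $\dd$ have $\gamma=\beta$. For small $\beta$, the values $z=q_\cc(s)=s/(1+s)$, $x=q_\beta(s^2)$, and $y=0$ define a transfer with $A\leq s$ and $B=s^2$. Its gain is at least $(s/(1+s))^2/q_\beta(s^2)$. Let $\beta\to0$ and then $s\to\infty$.
\end{proof}

\subsection{Other examples: several types of resource}

Donahue and Kleinberg~\cite{DK} mention blood banks, where units are not interchangeable, as an application with features beyond their model. Theorem~\ref{thm:main} extends to such settings with the same constants.

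Let $\ff$ now be a family of continuous, concave, nondecreasing functions $q:\mathbb{R}_{\geq0}^d\to[0,1]$ that vanish at 0 and are not identically zero. A group has a function $q_i\in\ff$ and an arbitrary size $\mu_i>0$. A bundle $v_i$ gives it availability $q_i(v_i/\mu_i)$ and utilization $\mu_iq_i(v_i/\mu_i)$. For example, the utilization may be the expected size of a maximum fractional matching between the bundle and a random set of patients. The supply $R$ is a vector with positive coordinates, and an allocation satisfies $\sum_iv_i\leq R$, so units may be withheld. The mean-weighted allocation is $v_i=w_iR$. We define $\kappa_\alpha$ and $\Delta$ as before, with $t$ ranging over positive vectors.

\begin{theorem}
Parts (a) and (b) of Theorem~\ref{thm:main} hold in this model for every $d$.
\end{theorem}
\begin{proof}
Call a vector affordable if some allocation has it as its availabilities. By concavity, and because bundles can be scaled down, the affordable set is convex and closed under decreasing coordinates. The proof of Lemma~\ref{lemma:util} and the derivation of (b) from (a) are unchanged. It remains to prove Lemma~\ref{lemma:chain}.

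Fix $q_1,q_2\in\ff$ and a positive vector $t$ with $q_1(t)-q_2(t)>\alpha$. For $a>q_2(t)$, let
\[
k=\frac{q_1(t)-\alpha/2}{a+\alpha/2},\qquad x_n=(a+\alpha/2)k^{-n}-\alpha/2.
\]
Take $a$ so close to $q_2(t)$ that $k>1$ and $x_1\leq q_2(t)$. Let $p\geq0$ be a supergradient of $q_2$ at $t$. For $i=1,2$, define
\[
c_i(y)=\inf\{p\cdot s:\ s\geq0,\ q_i(s)\geq y\},\qquad\text{with }\inf\emptyset=\infty.
\]
Then $c_1(q_1(t))\leq p\cdot t$, while the supergradient inequality gives $c_2(a)\geq p\cdot t+a-q_2(t)>p\cdot t$. For $y\leq q_2(t)$, concavity gives $c_2(y)\leq(p\cdot t)\,y/q_2(t)$. So $c_2$ is finite there and tends to 0 at 0.

The sums in Lemma~\ref{lemma:chain} therefore telescope to $\sum_nA_n<\sum_nB_n$, where $B_0$ may be infinite. Thus for some $n$, the numbers $z=x_{n-1}+\alpha$, $x=x_n$, and $y=(x_{n+1})_+$ satisfy
\[
c_1(z)+c_2(y)<c_1(x+\alpha)+c_2(x).
\]
Choose positive bundles $s_1,s_2$ with $q_1(s_1)\geq z$ and $q_2(s_2)\geq y$ such that $p\cdot(s_1+s_2)$ is smaller than the right side. Take two groups of size 1 and the supply $R=s_1+s_2$. Then $(z,y)$ is affordable and $(x+\alpha,x)$ is not.

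We have $z-y>\alpha$ and $z+y>2x+\alpha$. If an affordable $\alpha$-fair pair had sum at least $2x+\alpha$, then some convex combination of it with $(z,y)$ would equal $(x'+\alpha,x')$ with $x'\geq x$. This would make $(x+\alpha,x)$ affordable. So the PoF is at least $(z+y)/(2x+\alpha)$, which is at least $\frac12(k+1/k)$ by~\eqref{eq:recurrence}. Letting $a$ decrease to $q_2(t)$ completes the proof.
\end{proof}

\end{document}
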